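# SUPPORT SHRINKING FOR ISOTROPIC TRUNCATED REGULARIZATION CAN FAIL TO CONVERGE ON AN OPEN SET OF SPARSE-VIEW CT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex truncated regularization preserves edges and contrasts in sparse-view computed tomography. Wang, Wu and Gao solved a box-constrained model of this kind by iterative support shrinking, and left the convergence of the iterates open. We ask whether convergence holds at least for almost all data. For piecewise smooth potentials, the projections of the iterates converge for almost all data. So do the iterates, if the projection matrix is injective, or if the regularizer is anisotropic and the potential is strictly concave below its threshold. Our main result shows that this fails for the isotropic sparse-view model. For the box $[0,1]$ and a threshold in $(1/\sqrt2,1)$, we perturb the truncated $\ell_p$ or logarithmic potential by a smooth function of arbitrarily small $C^2$ norm. The iterates then fail to converge on an open set of data and initial images. One perturbed potential works for all fidelity and proximal parameters, and for every matrix that determines the column sums of the image and has rank below a fixed small fraction of the number of pixels.

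## 1. Introduction.

X-ray computed tomography (CT) recovers an $n\times n$ image $u\in\mathbb R^N$, $N=n^2$, from data
$$g=Au+\varepsilon,$$
where $A\in\mathbb R^{\bar N\times N}$ describes the rays and $\varepsilon$ is Gaussian noise. The dose can be lowered by using few views. Then $A$ has a large null space, and the reconstruction depends on a regularizer.

Total variation is the classical choice [12]. Concave potentials of the gradient give sharper edges [10], and making the potential constant beyond a threshold also protects contrasts [17]. Wang, Wu and Gao [14] combined a truncated isotropic regularizer with box constraints. They introduced the iterative support shrinking algorithm with proximal general linearization (ISSAPGL), and showed that its objective values converge and its steps tend to zero. Convergence of the iterates remained open, and they identified the kinks of the potential as the difficulty.

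Whole-sequence convergence is known for several related methods [7, 15, 16, 18]. The standard tool is the Kurdyka–Łojasiewicz (KL) inequality [2], which is not among the hypotheses of [14]. Without it, descent can fail to converge. The classical examples are spiral valleys [1, 11]. Bolte and Pauwels [4] gave smooth convex counterexamples for several algorithms, and Tao [13] recently treated a full-splitting method. These constructions design an entire multivariate function for the purpose. In the CT model, only one concave function of one variable is available, and the data are random.

Randomness often removes degenerate behavior, as in the genericity theorems of [5, 6]. One may therefore hope that noise replaces the KL inequality, so that ISSAPGL converges for almost every $g$. A counterexample for a single data vector would not decide this question. Our contributions are the following.

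- For piecewise smooth potentials and almost every $g$, the projections $Au^k$ converge. The images converge too if $A$ is injective, or if the model is anisotropic and the potential is strictly concave below the threshold.
- For the isotropic model with box $[0,1]$ and threshold in $(1/\sqrt2,1)$, we construct a potential for which ISSAPGL fails to converge on an open set of pairs $(g,u^0)$. It is an arbitrarily $C^2$-small smooth perturbation of the truncated $\ell_p$ or logarithmic potential. By the first item, the anisotropic model has no such example.
- The potential does not depend on the scanner. It works for every parallel-beam geometry with $O(n)$ rays that measures the column sums, once the grid is fine enough.

We know of no earlier nonconvergence example for such a model that persists under all small changes of the data.

Section 2 states the model and both theorems. Section 3 proves the positive theorem, and Section 4 constructs the counterexample. Conclusions are drawn in Section 5, and a technical lemma is proved in the appendix.

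## 2. The model and main results.

### 2.1. Basic notation.

Pixels are indexed by $i=(i_x,i_y)\in J=\{1,\dots,n\}^2$, with periodic boundary conditions. We call $i_x$ the column and $i_y$ the row, and number the rows upwards. The stencil centered at $i$ and the discrete gradient are
$$T_i=\{i,\ i+(1,0),\ i+(0,1)\},\qquad d_iu=(u_{i+(1,0)}-u_i,\ u_{i+(0,1)}-u_i)^T.$$
Put $\mathcal U=[0,1]^N$, $\Omega_0(u)=\{i:d_iu=0\}$ and $\Omega_1(u)=\{i:d_iu\ne0\}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_R$ for the indicator of $R\subset J$. Smooth means $C^\infty$.

### 2.2. The model and the algorithm.

For $\alpha>0$, the model of [14] is
$$\min_{u\in\mathcal U}\ F_g(u):=\sum_{i}\varphi(\|d_iu\|)+\frac\alpha2\|Au-g\|^2.\tag{1}$$
We work with a piecewise smooth subclass of the potentials allowed there.

**Assumption 1.** (a) $\varphi:[0,\infty)\to[0,\infty)$ is continuous and concave, and $\varphi(0)=0$.

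(b) Its kinks in $(0,\infty)$ form a nonempty finite set $M$, and it is smooth on $(0,\infty)\setminus M$.

(c) It is strictly increasing on $[0,\tau]$ and constant on $[\tau,\infty)$, where $\tau=\max M$.

**ISSAPGL** [14].

1. Choose $\rho>0$ and $u^0\in\mathbb R^N$, and set all $w_i^0=1$.
2. For $k=0,1,\dots$, let $u^{k+1}$ minimize
$$H_k(u):=\sum_{i\in\Omega_1(u^k)}w_i^k\|d_iu\|+\frac\alpha2\|Au-g\|^2+\frac\rho2\|u-u^k\|^2\tag{2}$$
subject to $u\in\mathcal U$ and $d_iu=0$ for $i\in\Omega_0(u^k)$. For each $i\in\Omega_1(u^{k+1})$, choose $w_i^{k+1}\in[\varphi'(t^+),\varphi'(t^-)]$, where $t=\|d_iu^{k+1}\|$.

Concavity and $H_k(u^{k+1})\le H_k(u^k)$ give the decrease property [14, Proposition 1]
$$F_g(u^{k+1})+\frac\rho2\|u^{k+1}-u^k\|^2\le F_g(u^k),\qquad k\ge1.\tag{3}$$
Hence $u^{k+1}-u^k\to0$, and $F_g$ is constant on the set of cluster points.

By an *anisotropic model* we mean (1) and (2) with the $d_i$ replaced by any finite family of scalar linear functionals. Horizontal and vertical differences taken separately are one example.

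### 2.3. Main results.

**Theorem 2.1.** *Let Assumption 1 hold, and fix $A$ and $\alpha$. For almost every $g$, every sequence generated by ISSAPGL has the following properties.*

*(a) In the isotropic and anisotropic models, $Au^k$ converges. In particular, $u^k$ converges if $A$ is injective.*

*(b) In an anisotropic model with $\varphi$ strictly concave on $[0,\tau]$, $u^k$ converges.*

**Theorem 2.2.** *Let $1/\sqrt2<\tau<1$ and $\varphi_0(t)=\phi(\min\{t,\tau\})$, where $\phi(t)=t^p$ with $0<p<1$, or $\phi(t)=\ln(1+pt)$ with $p>0$. For every $\varepsilon_0>0$ there are $\psi\in C_c^\infty(0,\tau)$ with $\|\psi\|_{C^2}<\varepsilon_0$, a positive integer $W$, and constants $\Delta,\rho_0>0$ with the following properties.*

*The potential $\varphi=\varphi_0+\psi$ satisfies Assumption 1, and $\varphi''<0$ on $(0,\tau)$. Suppose that $n$ and $A$ satisfy*

- *(A1) the indicator of every pixel column belongs to the range of $A^T$;*
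- *(A2) $\operatorname{rank}A<\lfloor n/W\rfloor^2$.*

*Then for all $\alpha,\rho>0$ there is a nonempty open set $\mathcal O\subset\mathbb R^{\bar N}\times\mathbb R^N$ such that, for every $(g,u^0)\in\mathcal O$, the ISSAPGL sequence for the isotropic model has two cluster points at $\ell^\infty$ distance at least $\Delta$. If $\rho\ge\rho_0$, one can take $\mathcal O\subset\mathbb R^{\bar N}\times(0,1)^N$.*

**Remark 1.** Condition (A1) holds if one view sends a ray along each pixel column. With $V$ views and at most $2n$ rays per view, (A2) holds for $n>8VW^2$, whatever the other angles are. Since $\mathcal O$ is open, nonconvergence has positive probability under nondegenerate Gaussian noise and an independent nondegenerate Gaussian initialization.

## 3. Convergence for almost all data.

*Proof of Theorem 2.1.* (a) Partition $\mathcal U$ according to the signs of $u_l$, $1-u_l$ and $\|d_iu\|^2-t^2$, for all $l$, $i$ and $t\in M\cup\{0\}$. Every semialgebraic set is a finite disjoint union of smooth manifolds [3], so we can refine this into a finite partition by manifolds, called strata. In the anisotropic case we take the convex cells given by the signs of $u_l$, $1-u_l$ and $d_iu\pm t$. The restriction of $F_g$ to each stratum is smooth.

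We first show that a cluster point $\bar u$ in a stratum $X$ is critical for $F_g|_X$. A tangent vector $v$ to $X$ at $\bar u$ satisfies

- $v_l=0$ if $\bar u_l\in\{0,1\}$;
- $d_iv=0$ if $d_i\bar u=0$;
- $\langle d_i\bar u,d_iv\rangle=0$ if $\|d_i\bar u\|\in M$.

The sets $\Omega_0(u^k)$ increase, so they are contained in $\Omega_0(\bar u)$. Take a subsequence along which $u^k$, and hence $u^{k+1}$, tends to $\bar u$. For large $k$ in it, $u^{k+1}+tv$ is feasible for (2) when $|t|$ is small. Therefore
$$\sum_{i\in\Omega_1(\bar u)}w_i^k\frac{\langle d_iu^{k+1},d_iv\rangle}{\|d_iu^{k+1}\|}+\alpha\langle Au^{k+1}-g,Av\rangle+\rho\langle u^{k+1}-u^k,v\rangle=0.$$
The terms with $\|d_i\bar u\|\in M$ tend to zero, because their weights are bounded. The rest tends to the derivative of $F_g|_X$ in the direction $v$, which thus vanishes.

For strata $X,X'$, consider $\Theta(u,u',g)=F_g(u)-F_g(u')$ on the manifold of triples with $u\in X$, $u'\in X'$ and $Au\ne Au'$. There $\nabla_g\Theta=-\alpha A(u-u')\neq0$. The parametric transversality theorem [8] says that if $0$ is a regular value of a smooth function $\Theta$, then it is a regular value of $\Theta(\cdot,\cdot,g)$ for almost every $g$. Discard the exceptional $g$ for all pairs of strata.

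Two cluster points with different projections would now give a critical zero of $\Theta(\cdot,\cdot,g)$, which is impossible. This proves (a).

(b) Let $g$ be as above and let $\omega$ be the cluster set. Choose $\bar u\in\omega$ in a cell $X$ of largest dimension among the cells meeting $\omega$. Put
$$\mathcal L=\{v\in\ker A:\ v_l=0\text{ if }\bar u_l\in\{0,1\},\quad d_iv=0\text{ if }|d_i\bar u|\le\tau\}.$$
Let $u'\in\omega\cap X$. On the segment from $\bar u$ to $u'$, the fidelity term is constant by (a), and every regularization term is concave. The derivative of their sum vanishes at both ends, so every term is affine there. Strict concavity gives $u'-\bar u\in\mathcal L$.

All other cells meeting a small ball $\mathcal B$ around $\bar u$ have larger dimension than $X$. Hence $\omega\cap\mathcal B\subset\bar u+\mathcal L$. Shrink $\mathcal B$ so that those inequalities $0<u_l<1$ and $|d_iu|>\tau$ that hold at $\bar u$ hold throughout it.

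Suppose $k\ge1$ and $u^k,u^{k+1}\in\mathcal B$. A small displacement of $u^{k+1}$ along $\mathcal L$ is feasible and changes only the proximal term of (2). Thus $\Pi u^{k+1}=\Pi u^k$, where $\Pi$ is the orthogonal projection onto $\mathcal L$.

Let $\epsilon>0$ be less than a quarter of the radius of $\mathcal B$. From some index on, the steps and $\operatorname{dist}(u^k,\omega)$ are less than $\epsilon$. At some later index,
$$\|u^k-\bar u\|<2\epsilon,\qquad\|\Pi(u^k-\bar u)\|<\epsilon.$$
A cluster point nearest to $u^{k+1}$ then lies in $\mathcal B$, so $\|(I-\Pi)(u^{k+1}-\bar u)\|<\epsilon$. Both displayed inequalities therefore hold for $k+1$, and by induction for all later indices. Since $\epsilon$ is arbitrary, $u^k\to\bar u$. ∎

## 4. The counterexample and its properties.

We first design an energy on which descent sequences oscillate. We then realize it exactly by the regularizer of six flat regions. Finally, we add regions whose values can change at no regularization cost. They absorb the projections of the oscillation, and with the box constraints they absorb the perturbations of the data.

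### 4.1. An oscillation lemma.

Fix a smooth barrier $B:\mathbb R\to[0,1]$ that is supported in $[0,3]$, equals $1$ on $[1,2]$, and is nonincreasing on $[1,\infty)$. Let $K=\max B'$. Fix a smooth nonincreasing drop $D$ that equals a constant $D_0$ on $(-\infty,4]$, vanishes on $[9,\infty)$, and satisfies $D'\le-2K$ on $[5,8]$. With $\epsilon_m=e^{-m^2}$ and $\iota\in\{0,1\}$, define
$$\Psi_\iota(s)=e^{-s^2}+\sum_{m\equiv\iota}\epsilon_mB(s-30m)+\sum_{m\not\equiv\iota}\epsilon_mD(s-30m),$$
where $m\ge1$ and the congruences are modulo $2$. For $0<\delta<1/10$ put
$$h_\iota(x)=\Psi_\iota(-\delta^{-1}\ln x)\quad(x>0),\qquad h_2(\theta)=\exp\big(-|\ln(|\theta|-6\delta)|^{3/2}\big)\quad(6\delta<|\theta|<1),$$
and extend by zero to $x\le0$ and $|\theta|\le6\delta$. These functions are nonnegative. They are smooth, since all their derivatives vanish faster than any power at the junctions.

Let $z=(b,\theta,\nu)\in\mathbb R\times\mathbb R\times\mathbb R^d$, and let $\mathcal N\subset\{|\theta|<1\}$ be an open neighborhood of the segment
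$$\Gamma=\{b=0,\ |\theta|\le6\delta,\ \nu=0\}.$$
Suppose that $Q$ and $a$ are smooth on $\mathcal N$, and that
$$P(z)=\nu^TQ(z)\nu,\qquad Q(z)\text{ is positive definite},\qquad a(b,\theta,0)=e^\theta b.\tag{4}$$
Set
$$\Phi(z)=P(z)+h_0(b)+h_1(a(z))+h_2(\theta).\tag{5}$$
Then $\Phi\ge0$, and both $\Phi$ and $\nabla\Phi$ vanish on $\Gamma$.

**Lemma 4.1.** *For every neighborhood $\mathcal V\subset\mathcal N$ of $\Gamma$ and every $\kappa>0$, there is a nonempty open set $\mathcal C\subset\mathcal V$ with the following property. Let $\mathcal S:\mathcal V\to\mathcal N$ be any map satisfying*
$$\|\mathcal Sz-z\|^2\le\kappa\big(\Phi(z)-\Phi(\mathcal Sz)\big),\qquad\|\nabla\Phi(z)\|\le\kappa\|\mathcal Sz-z\|.\tag{6}$$
*Then every orbit starting in $\mathcal C$ stays in $\mathcal V$ and satisfies $\liminf\theta^k\le-2\delta$ and $\limsup\theta^k\ge2\delta$.*

Conditions (6) are versions of the sufficient decrease and relative error conditions of [2]. The proof is in the appendix. Its idea is that descent drives $a$ and $b$ to zero, but a barrier in one of them can be crossed only when the other has reached the matching drop. This forces the ratio $a/b\approx e^\theta$ to alternate.

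### 4.2. A function of six variables.

Consider the graph on $\{1,\dots,6\}$ with edges
$$\mathcal E=\{12,\,16,\,26,\,34,\,35,\,45,\,23,\,56\},$$
written $lj$ with $l<j$. It consists of two triangles joined by two edges.

**Lemma 4.2.** *Let $\gamma_{lj}>0$ for $lj\in\mathcal E$. There are constants $c_j>0$, smooth local coordinates $(b,\theta,\nu)\in\mathbb R^2\times\mathbb R^4$ centered at $\xi=0\in\mathbb R^6$, and a function $P$ such that (4) holds with*
$$b=e^{-c_1\xi_1}-1,\qquad\theta=-c_2\xi_2,\qquad a=c_4\xi_4,$$
*and $P-\sum_{\mathcal E}\gamma_{lj}\xi_l\xi_j$ is a sum of smooth functions of the individual $\xi_j$.*

*Proof.* Choose $c_j>0$ with $2c_lc_j=\gamma_{lj}$ on the edges of both triangles. Put $y_j=c_j\xi_j$ and
$$\nu_1=y_1+y_2+y_6,\quad\nu_2=y_3+y_4+y_5,\quad\nu_3=y_2+\ln(1+y_3),\quad\nu_4=-y_6+\ln(1-y_5).$$
From $(b,\theta,\nu)$ we recover $y_1,y_2,y_6,y_3,y_5,y_4$ smoothly in this order, so these are coordinates. With $\Xi(x)=e^{-x}-1+x$, let
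$$P=\nu_1^2+\nu_2^2+\frac{\gamma_{23}}{c_2c_3}(1+y_3)\,\Xi(\nu_3)+\frac{\gamma_{56}}{c_5c_6}(1-y_5)\,\Xi(\nu_4).$$
Since $\Xi(x)/x^2$ is smooth and positive, $P$ has the form in (4). The last two terms are Fenchel–Young gaps of the exponential. Explicitly,
$$(1+y_3)\,\Xi(\nu_3)=e^{-y_2}+(1+y_3)\big(y_2+\ln(1+y_3)-1\big),$$
whose only mixed term is $y_2y_3$. Likewise, the only mixed term of $(1-y_5)\Xi(\nu_4)$ is $y_5y_6$. Finally, $\nu=0$ gives
$$a=-y_3-y_5=e^{y_6}-e^{-y_2}=e^{-y_2}(e^{-y_1}-1)=e^\theta b.\qquad∎$$

### 4.3. The regions and the potential.

A *region* is a set $R=\bigcup_{i\in S}T_i$, where $S$ is connected under horizontal and vertical adjacency. An image with $d_iu=0$ on $S$ is constant on $R$. We place disjoint regions with constant values on a *background* that equals $1$ in odd columns and $0$ in even columns.

Suppose a stencil meets the background and exactly one region, of value $x\in(0,1)$. If its center and right pixel both lie in the background, its gradient norm is at least $1>\tau$, so it contributes a constant. Otherwise its gradient norm is one of
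$$x,\qquad1-x,\qquad\sqrt2\,x,\qquad\sqrt2\,(1-x),\qquad q(x):=\sqrt{x^2+(1-x)^2}.\tag{7}$$
The value $q(x)$ occurs when only the center lies in the region. The function $\phi(q(x))$ is strictly convex near $1/2$, and this is where isotropy is used.

**Proposition 1.** *Given $\varphi_0$ and $\varepsilon_0$ as in Theorem 2.2, there are $\psi\in C_c^\infty(0,\tau)$ with $\|\psi\|_{C^2}<\varepsilon_0$, disjoint regions $R_1,\dots,R_6$, values $x_j,\tilde x_j$, and constants $r,\delta,\eta>0$ with the following properties.*

*(a) $\varphi=\varphi_0+\psi$ satisfies Assumption 1, and $\varphi''<0$ on $(0,\tau)$.*

*(b) If the six regions have values $x_j+\xi_j$ with $\|\xi\|_\infty<r/2$, the stencils meeting them contribute*
$$\mathrm{const}+P(\xi)+\eta\big(h_0(b)+h_1(a)+h_2(\theta)\big)$$
*to the regularizer, with $P,a,b,\theta$ as in Lemma 4.2. Moreover, $\|\xi\|_1<r/4$ on $\Gamma$.*

*(c) If $R_j$ is placed alone with value $\tilde x_j+\zeta$, where $|\zeta|<r$, its contribution does not depend on $\zeta$.*

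*Proof.* **Step 1: three building blocks.** For the two choices of $\phi$, the number $2\sqrt2\,\phi'(1/\sqrt2)+\phi''(1/2)$ equals
$$4p\big(2^{-p/2}-(1-p)2^{-p}\big)\qquad\text{and}\qquad\frac{4p}{\sqrt2+p}-\frac{4p^2}{(2+p)^2},$$
respectively. Both are positive. Fix an even $L\ge2$ such that
$$(L-1)\,2\sqrt2\,\phi'(1/\sqrt2)+(L+6)\,\phi''(1/2)>0,\tag{8}$$
and define
$$\begin{aligned}G_1(x)&=(L-1)\phi(q(x))+(L+3)\phi(x)+3\phi(1-x),\\G_2(x)&=G_1(1-x),\\G_3(x)&=(L/2+3)\big(\phi(x)+\phi(1-x)\big).\end{aligned}$$
At $x=1/2$ we have $q'=0$ and $q''=2\sqrt2$. Hence, at this point,
$$G_1'=-G_2'>0,\qquad G_1''=G_2''>0,\qquad G_3'=0,\qquad G_3''<0,$$
where the second relation uses (8). So the origin is interior to the triangle with vertices $(G_\iota'(x),G_\iota''(x))$, $\iota=1,2,3$.

Choose $0<\sigma<10^{-4}$ so that this remains true on $I=(1/2,\,1/2+100\sigma)$ and $\sqrt2(1/2+100\sigma)<\tau$. For $x\in I$, the last four numbers in (7) lie in $(0.49,0.5)\cup(0.69,\tau)$. Put
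$$x_j=\tfrac12+2^j\sigma,\qquad t_{lj}=x_j-x_l\quad(lj\in\mathcal E).$$
The $t_{lj}$ are distinct positive even multiples of $\sigma$. There are $\vartheta_{j\iota}>0$ with
$$\sum_\iota\vartheta_{j\iota}G_\iota'(x_j)=\sum_\iota\vartheta_{j\iota}G_\iota''(x_j)=0.\tag{9}$$

**Step 2: the regions.** Let $0<r<\sigma/10$ be small. In this proof, constants $C$ do not depend on $r$. Set $Y_j=j(L+4)$ and
$$(X_1,\dots,X_6)=(2,10,18,26,20,4),\qquad X_{16}=6,\quad X_{26}=14,\quad X_{35}=22,\quad X_{j,j+1}=30.$$
For each $j$, starting at column $34$, mark off consecutive blocks of $L+6$ columns. Use $\lceil\vartheta_{j\iota}r^{-2}\rceil$ blocks of type $\iota$, for $\iota=1,2,3$. Let $Z_j$ be the first column after these blocks. Define $R_j=\bigcup_{i\in S_j}T_i$, where $S_j$ is the union of

- the *bar* $\{(i_x,Y_j):X_j\le i_x\le Z_j\}$;
- a *leg* $\{(X_{lj},i_y):Y_l+2\le i_y<Y_j\}$ for each $l<j$ with $lj\in\mathcal E$;
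- a *tooth* $\{(k_0+k_1,\,Y_j+k_2):k_1,k_2\ge0,\ k_1+k_2<L\}$ in each block of type 1 or 2.

Here $k_0$ is the fourth column of the block for type 1, which is odd, and the third column for type 2, which is even.

Each bar produces pixels in rows $Y_j$ and $Y_j+1$. Each leg produces a strip two pixels wide. It rests on the bar of $R_l$ and passes at least three columns to the left of every intermediate bar. Thus the regions are disjoint, and the only stencils meeting two regions are those centered at $(X_{lj},Y_l+1)$ and $(X_{lj}+1,Y_l+1)$. Each of these has its center and right pixel in $R_l$ and its upper pixel in $R_j$. The edge $lj$ therefore contributes
$$2\varphi(t_{lj}+\xi_j-\xi_l).\tag{10}$$

Next we count the nonconstant terms centered in the columns of a block of type 1. The sloping side of the tooth gives $L-1$ norms $q(x)$, and its vertical side gives $L-1$ norms $x$. The top pixels of the seven columns without a $q(x)$ term give four norms $x$ and three norms $1-x$. For the potential $\varphi_0$, the sum is $G_1$. Exchanging parities gives $G_2$ for type 2, and a block without a tooth gives $G_3$.

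For $\varphi_0$ and $x\in I$, let $E_j(x)$ be the contribution of the stencils meeting $R_j$ and no other region. Let $\tilde E_j(x)$ be the contribution of $R_j$ when it is placed alone. Both equal $r^{-2}\sum_\iota\vartheta_{j\iota}G_\iota$, up to a remainder whose first two derivatives are bounded by $C$. By (9),
$$|E_j'|+|\tilde E_j'|\le C,\qquad|E_j''|+|\tilde E_j''|\le C/r\qquad\text{for }|x-x_j|\le7r.\tag{11}$$

Let $\mu_j$ and $\tilde\mu_j$ count the terms with norm $x$ in $E_j$ and $\tilde E_j$. Every block supplies at least three, so $\mu_j,\tilde\mu_j\ge r^{-2}/C$. Adding to $\varphi_0$ a function $\psi$ supported in $(\sigma,100\sigma)\cup I$ changes these two contributions by exactly $\mu_j\psi(x)$ and $\tilde\mu_j\psi(x)$.

**Step 3: the perturbation.** Let $\mathcal P_{lj}(y)$ be the quadratic Taylor polynomial of $\phi(t_{lj}+y)$ at $0$. Apply Lemma 4.2 with $\gamma_{lj}=-2\phi''(t_{lj})>0$. Then
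$$P(\xi)=\mathrm{const}+\sum_jf_j(\xi_j)+2\sum_{\mathcal E}\mathcal P_{lj}(\xi_j-\xi_l),\tag{12}$$
where the smooth functions $f_j$ vanish at $0$ and do not depend on $r$.

Put $\tilde x_j=x_j+5r$. To the twenty points $t_{lj}$, $x_j$, $\tilde x_j$ attach, respectively, the functions
$$\mathcal P_{lj}(y)-\phi(t_{lj}+y),\qquad\frac{f_j(y)+E_j(x_j)-E_j(x_j+y)}{\mu_j},\qquad\frac{\tilde E_j(\tilde x_j)-\tilde E_j(\tilde x_j+y)}{\tilde\mu_j}.$$
Write $\psi_t$ for the function attached to the point $t$. Taylor's theorem and (11) give
$$|\psi_t^{(k)}(y)|\le Cr^{3-k}\qquad(|y|\le2r,\ k=0,1,2).$$
Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$, and set
$$\psi(x)=\sum_t\chi\Big(\frac{x-t}r\Big)\psi_t(x-t).$$
The summands have disjoint supports in $(\sigma,100\sigma)\cup I$, and $\|\psi\|_{C^2}\le Cr$. By construction (c) holds. By (10) and (12), the six regions together contribute $\mathrm{const}+P(\xi)$.

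Now choose $\delta$ so small that $\Gamma$ lies in the chart of Lemma 4.2 and $\|\xi\|_1<r/4$ on it. Add
$$\eta\mu_1^{-1}h_0(e^{-c_1y}-1),\qquad\eta\mu_2^{-1}h_2(-c_2y),\qquad\eta\mu_4^{-1}h_1(c_4y)$$
to $\psi_{x_1}$, $\psi_{x_2}$, $\psi_{x_4}$, respectively. Take $\eta>0$ so small that $\|\psi\|_{C^2}$ increases by at most $r$. This gives (b).

On $[\sigma,0.51]$, both $\phi'$ and $-\phi''$ have positive lower bounds. So for small $r$ we obtain (a) and $\|\psi\|_{C^2}<\varepsilon_0$. ∎

From now on these objects are fixed. Let $W$ be an even integer such that all $R_j$ lie in $[2,W-1]^2$.

### 4.4. The projection data.

Let $A$ satisfy (A1) and (A2). The image contains $\lfloor n/W\rfloor^2$ disjoint *tiles*, obtained by translating $[1,W]^2$ by multiples of $W$. These translations preserve the background. No stencil meets copies of the regions in two different tiles.

**Compensating regions.** We use the maximal volume argument familiar from Auerbach's lemma. Call a family of copies of the $R_j$ *admissible* if it uses each tile at most once and its vectors $A\mathbf 1_R$ are linearly independent. Among the admissible families of largest cardinality, choose one whose vectors have the largest Gram determinant. Let $\hat A$ be the matrix of these vectors.

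By (A2), some tile is unused. Place all six regions there. Each of their projections lies in the range of $\hat A$, since otherwise the family could be enlarged. Its coefficients have modulus at most $1$, since exchanging it for a member of the family multiplies the Gram determinant by the square of the corresponding coefficient.

Give the six regions the values $x_j+\xi_j$. Give each member $R$ of the family the value $\tilde x_j+\zeta_R$, where $R$ is a copy of $R_j$. Fill all other pixels with the background. These images $u(\xi,\zeta)$ form an affine space $\mathcal M$. With $u^\circ=u(0,0)$,
$$A\big(u(\xi,\zeta)-u^\circ\big)=\hat A(\zeta+\Lambda\xi),\tag{13}$$
where all entries of the matrix $\Lambda$ lie in $[-1,1]$.

**A residual that fixes the background.** There is an image $\beta$, depending only on the column and $W$-periodic, such that

- $\beta>0$ in odd columns and $\beta<0$ in even columns;
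- $|\beta_i|\ge4\varphi'(\sigma)+6$ for all $i$;
- $\langle\beta,\mathbf 1_R\rangle=0$ for every copy $R$ of every $R_j$.

To construct it, start with the values $\pm1$ on one period, and treat the regions in the order $j=4,5,3,2,6,1$. The columns $X_j$ and $X_j+1$ have opposite parity. Both meet $R_j$, and neither meets a region treated earlier. Increase $|\beta|$ in one of them until the sum over $R_j$ vanishes. At the end, multiply by a large constant.

By (A1), $\beta=A^Tg_\beta$ for some $g_\beta$, and then $\hat A^Tg_\beta=0$. Put $g^\circ=Au^\circ+\alpha^{-1}g_\beta$. Every $g$ has a unique decomposition
$$g=g^\circ+\hat A\zeta_g+g^\perp,\qquad\hat A^Tg^\perp=0.$$
With $\nu'=\zeta+\Lambda\xi-\zeta_g$, equation (13) gives the orthogonal decomposition
$$Au-g=\hat A\nu'-(\alpha^{-1}g_\beta+g^\perp),\qquad u\in\mathcal M.\tag{14}$$

Use $z=(b,\theta,(\nu,\nu'))$ as local coordinates on $\mathcal M$. The map $z\mapsto u$ depends on $g$ only through a translation. On $\Gamma$ we have $\|\zeta\|_\infty\le r/4+\|\zeta_g\|_\infty$, so Proposition 1 applies to all regions when $z$ is near $\Gamma$ and $g$ is near $g^\circ$. Together with (14), it gives open neighborhoods $\mathcal N$ of $\Gamma$ and $\mathcal G$ of $g^\circ$ on which
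$$F_g(u)=\mathrm{const}(g)+\eta\,\Phi(z),\qquad\|\alpha A^T(Au-g)+\beta\|_\infty\le\tfrac12.\tag{15}$$
Here $\Phi$ is (5) with $P$ replaced by $\eta^{-1}\big(P+\frac\alpha2\|\hat A\nu'\|^2\big)$. It does not depend on $g$, and (4) holds because $\hat A$ is injective.

We take $\mathcal N$ small enough that the chart is bi-Lipschitz. On this chart, each $\|d_iu\|$ either vanishes identically on $\mathcal M$, or stays above $\sigma$ and away from $\tau$.

### 4.5. The iterates of ISSAPGL.

**Proposition 2.** *There are a neighborhood $\mathcal V\subset\mathcal N$ of $\Gamma$ and $\kappa>0$ such that the following holds for all $g\in\mathcal G$. If $k\ge1$ and $u^k\in\mathcal M$ has coordinates in $\mathcal V$, then $u^{k+1}\in\mathcal M$ has coordinates in $\mathcal N$, and the step satisfies (6).*

*Proof.* The weights are uniquely determined by $u^k$ and are at most $\varphi'(\sigma)$. Let $\hat u$ minimize $H_k$ over the whole affine space $\mathcal M$. The restrictions of $H_k$ and $F_g$ to $\mathcal M$ have the same gradient at $u^k$. Strong convexity thus gives
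$$\rho\|\hat u-u^k\|\le\|\nabla_{\mathcal M}F_g(u^k)\|.$$
Since $\nabla\Phi=0$ on $\Gamma$, we can choose $\mathcal V$, independently of $g$, so that the segment $[u^k,\hat u]$ lies in the chart and $\rho\|\hat u-u^k\|\le1/2$. In particular, $\hat u$ is feasible for (2).

Write $H_k=\mathcal R+\mathcal Q$, where $\mathcal R$ is the weighted sum of norms and $\mathcal Q$ is quadratic. By (15), $\|\nabla\mathcal Q(\hat u)+\beta\|_\infty\le1$.

Any feasible $u$ is constant on each region, by the support constraints. So $u=u'+v$, where $u'\in\mathcal M$ and $v$ is supported on the background. The box constraints give $\beta_iv_i\le0$ for all $i$. Using $\sum_i\|d_iv\|\le4\|v\|_1$ and the convexity of $\mathcal Q$, we find
$$H_k(u)\ge\big[\mathcal R(u')+\mathcal Q(\hat u)+\langle\nabla\mathcal Q(\hat u),u'-\hat u\rangle\big]+\big[\langle\nabla\mathcal Q(\hat u),v\rangle-4\varphi'(\sigma)\|v\|_1\big].$$
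The first bracket is at least $H_k(\hat u)$, by the optimality condition on $\mathcal M$. The second is nonnegative, by the lower bound on $|\beta_i|$. Hence $u^{k+1}=\hat u$.

The first inequality in (6) now follows from (3). The Hessian of $H_k|_{\mathcal M}$ is uniformly bounded on the chart, and its gradient vanishes at $\hat u$. Therefore $\|\nabla_{\mathcal M}F_g(u^k)\|\le C\|\hat u-u^k\|$, which gives the second. ∎

*Proof of Theorem 2.2.* Take $\mathcal C$ from Lemma 4.1 for these $\mathcal V$ and $\kappa$. Suppose that $g\in\mathcal G$ and that $u^1\in\mathcal M$ has coordinates in $\mathcal C$. By Proposition 2 and the lemma, the sequence has two cluster points whose values of $\xi_2$ differ by at least
$$\Delta:=4\delta/c_2.$$
It remains to show that an open set of pairs $(g,u^0)$ leads to such a $u^1$ under the initial weights $w^0_i=1$.

Let $\Omega$ be the set of $i$ for which $d_iu$ vanishes on $\mathcal M$. Consider the open set of parameters consisting of

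- $g\in\mathcal G$ and $u\in\mathcal M$ with coordinates in $\mathcal C$;
- vectors $\pi_i\in\mathbb R^2$ with $\|\pi_i\|<1$, for $i\in\Omega$;
- a vector $\lambda$ supported on the background, with $0<\lambda_i\operatorname{sign}\beta_i<1$ there.

Put $\pi_i=d_iu/\|d_iu\|$ for $i\notin\Omega$, and define
$$u^0=u+\rho^{-1}\Big[\sum_id_i^T\pi_i+\alpha A^T(Au-g)+\lambda\Big].\tag{16}$$
The vector $\lambda$ belongs to the normal cone of $\mathcal U$ at $u$. If $\Omega_0(u^0)=\emptyset$, then (16) is the optimality condition of the first subproblem, and so $u^1=u$.

The map from the parameters to $(g,u^0)$ is a submersion. To see this, fix $g$ and let $\mathcal T$ be the direction space of $\mathcal M$. A vector orthogonal to all changes of $u^0$ produced by $\lambda$ and $(\pi_i)_{i\in\Omega}$ vanishes on the background and is constant on each region. These changes therefore span $\mathcal T^\perp$. Varying $u$ by $v\in\mathcal T$ changes $u^0$ to first order by $v+\rho^{-1}Hv$, where $H$ is the positive semidefinite Hessian of $\sum_{i\notin\Omega}\|d_iu\|+\frac\alpha2\|Au-g\|^2$. The $\mathcal T$-components of these changes fill $\mathcal T$.

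The image of the map is thus open and nonempty. Removing the finitely many proper subspaces $\{d_iu^0=0\}$ leaves the required set $\mathcal O$.

Finally, by (15), each entry of the bracket in (16) differs from $-\beta_i$ by less than $6$. On the background it therefore points strictly into the box. The values on the regions lie in $(0.5,0.51)$. Hence $u^0\in(0,1)^N$ whenever $\rho\ge\rho_0:=3(\|\beta\|_\infty+6)$. None of $\psi,W,\Delta,\rho_0$ depends on $n$, $A$, $\alpha$ or $\rho$. ∎

## 5. Conclusion.

For piecewise smooth potentials, noise makes the projections of the ISSAPGL iterates converge almost surely. In the isotropic sparse-view model this cannot be improved to convergence of the images, even for potentials arbitrarily $C^2$-close to the standard ones. From the first step on, the iterates in our example have a fixed gradient support, and their nonzero gradient norms stay away from zero and from the kink. Neither a stronger gradient lower bound nor a different choice of weights at the kinks would prevent the oscillation.

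The construction is qualitative. The constant $W$ is large, $\Delta$ is small, and the images are artificial. We do not claim failure for the unperturbed potentials. Thresholds $\tau\le1/\sqrt2$ with the unit box, including the value $0.5$ used in the experiments of [14], are not covered.

## 6. Appendix. The proof of Lemma 4.1.

Shrink $\mathcal V$ to a compact set $\{|b|\le r_0,\ \|\nu\|\le r_0,\ |\theta|\le6\delta+r_0\}$, with $r_0<1/e$, on which
$$\|\nu\|^2/C\le P\le C\|\nu\|^2,\qquad\|\nabla_\nu P\|\ge\|\nu\|/C,\qquad|\partial_bP|+|\partial_\theta P|\le C\|\nu\|^2.\tag{17}$$
For positive $b$ and $a$ write $s=-\delta^{-1}\ln b$ and $t=-\delta^{-1}\ln a$. Define
$$\begin{aligned}\mathcal D_m&=\{z\in\mathcal V:\ b>0,\ s\le30m+30,\ \Phi\le(D_0+\tfrac12)\epsilon_m\},\\\mathcal C_m&=\{z\in\operatorname{int}\mathcal V:\ b>0,\ 30m-14<s<30m-7,\ \Phi<(D_0+\tfrac12)\epsilon_m\}.\end{aligned}$$
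The first set is compact and contains the second, which is open. Below, $m$ is large. Constants and $o(1)$ terms are uniform in the point and in the map $\mathcal S$.

If $s,t\in[30m-21,30m]$, then
$$\Psi_0(s)+\Psi_1(t)=e^{-s^2}+e^{-t^2}+D_0\sum_{l\ge m}\epsilon_l=(D_0+o(1))\epsilon_m.\tag{18}$$
Taking $\nu=0$ and $\theta=0$ shows that $\mathcal C_m$ is nonempty.

**Step 1: estimates on $\mathcal D_m$.** We have $b\ge e^{-Cm}$ and $\|\nu\|\le C\sqrt{\epsilon_m}=o(b)$. Thus $a=e^\theta b(1+o(1))>0$. Together with $h_2(\theta)\le C\epsilon_m$, this gives
$$t=s-\theta/\delta+o(1),\qquad|\theta|\le6\delta+e^{-m^{4/3}/2}.\tag{19}$$
Also $s\ge30(m-2)$. Otherwise the odd index among $m-1$ and $m-2$ would give $\Psi_0(s)\ge D_0\epsilon_{m-1}$, which is too large. Hence $\mathcal D_m$ approaches $\Gamma$ as $m\to\infty$. Moreover, the barriers and drops of index at most $m-3$ vanish at $s$ and $t$, so
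$$|h_0'(b)|+|h_1'(a)|\le\epsilon_me^{Cm}=o(b).\tag{20}$$

**Step 2: $\mathcal D_m$ contains no critical point.** Suppose $\nabla\Phi=0$, and put $\lambda=h_1'(a)$. The $\nu$-equation and (17) give $\|\nu\|\le C|\lambda|$. The other two equations then read
$$h_0'(b)=-\lambda\big(e^\theta+O(|\lambda|)\big),\qquad h_2'(\theta)=-\lambda\big(e^\theta b+O(|\lambda|)\big).$$
Since $\Psi_0'(s)=-\delta bh_0'(b)$ and $\Psi_1'(t)=-\delta a\lambda$, estimate (20) yields
$$\Psi_0'(s)=-(1+o(1))\Psi_1'(t),\qquad\delta h_2'(\theta)=(1+o(1))\Psi_1'(t).\tag{21}$$
On the positive axis, $\Psi_\iota'<0$ outside the intervals $[30l,30l+1]$ with $l\equiv\iota$. As $|s-t|<7$, the derivatives $\Psi_0'(s)$ and $\Psi_1'(t)$ cannot both vanish. So one of them is positive.

*Case 1: $\Psi_0'(s)>0$.* Then $s\in[30l,30l+1]$ for an even $l$, and $\Psi_0'(s)\le K\epsilon_l$. By (21), $h_2'(\theta)<0$, so $\theta<-6\delta$. Now (19) gives $t=s+6+o(1)\in[30l+5,30l+8]$. Hence $\Psi_1'(t)\le-2K\epsilon_l$, contradicting (21).

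*Case 2: $\Psi_1'(t)>0$.* Then $t\in[30l,30l+1]$ for an odd $l$, and $\Psi_1'(t)\le K\epsilon_l$. This time $\theta>6\delta$ and $s=t+6+o(1)$. Hence $\Psi_0'(s)\le-2K\epsilon_l$, again contradicting (21).

**Step 3: crossing the $m$th barrier.** Start an orbit in $\mathcal C_m$. By (6) and $\Phi\ge0$, a step from $\mathcal D_m$ has length at most $C\sqrt{\epsilon_m}=o(b)$. It ends in $\operatorname{int}\mathcal V$, keeps $a$ and $b$ positive, and changes $s$ and $t$ by $o(1)$. The orbit can therefore leave $\mathcal D_m$ only through $s>30m+30$. It must leave, since otherwise (6) and compactness would produce a critical point in $\mathcal D_m$.

Suppose $m$ is even. Before the exit, some iterate has $s\in[30m+1,30m+2]$. There
$$\epsilon_m\big(1+D(t-30m)\big)\le\Phi\le(D_0+\tfrac12)\epsilon_m.$$
This forces $t>30m+4$, and so $\theta/\delta\le-2+o(1)$ by (19).

Suppose $m$ is odd. By (19), $t$ starts below $30m$ and exceeds $30m+23$ before the exit. So some iterate has $t\in[30m+1,30m+2]$. The same argument forces $s>30m+4$, and so $\theta/\delta\ge2-o(1)$.

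**Step 4: reaching $\mathcal C_{m+1}$.** Consider the iterates before the exit that satisfy $30m+16<s<30m+23$. Their steps carry $s$ across $[30m+17,30m+22]$, so their total length is at least $e^{-Cm}$. By (6), the sum of their squared lengths is at most $C\epsilon_m$. One of these steps therefore has length at most $\epsilon_me^{Cm}$. At its starting point, $\|\nabla\Phi\|\le\epsilon_me^{Cm}$.

At this point, (17) and (20) give $\|\nu\|+|h_2'(\theta)|\le\epsilon_me^{Cm}$. Direct differentiation shows that $h_2(\theta)\le(|\theta|-6\delta)_+|h_2'(\theta)|$ on $\mathcal V$. Using (19), we obtain
$$P+h_2(\theta)\le\epsilon_m^2e^{Cm}+\epsilon_me^{Cm-m^{4/3}/2}=o(\epsilon_{m+1}).$$
Also $s,t\in[30m+9,30m+30]$. By (18) with $m+1$ in place of $m$, we get $\Phi=(D_0+o(1))\epsilon_{m+1}$. This iterate belongs to $\mathcal C_{m+1}$.

Take $\mathcal C=\mathcal C_{m_0}$ with $m_0$ large. By induction, an orbit starting there stays in $\mathcal V$ and visits every $\mathcal C_m$ with $m\ge m_0$, at increasing times. Step 3 then gives $\liminf\theta^k\le-2\delta$ and $\limsup\theta^k\ge2\delta$. ∎
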